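\documentclass[10pt]{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rE}{\mathbb E}\newcommand{\rP}{\mathbb P}\newcommand{\rR}{\mathbb R}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}\newcommand{\cX}{\mathcal X}
\newcommand{\x}{\mathbf x}\newcommand{\w}{\mathbf w}\newcommand{\z}{\mathbf z}
\newcommand{\hh}{\widehat h}\newcommand{\hg}{\widehat g}\newcommand{\hw}{\widehat{\mathbf w}}
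\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Tb}{\Theta_{\rm bdd}}\newcommand{\Te}{\Theta_{\rm exp}}\newcommand{\Ta}{\Theta_{\rm all}}

\title{\bf How Many Stages Does It Take to Adapt to Noise\\ in Pool-Based Batch Active Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batch active learners that must match the accuracy of training on a whole pool of $T$ points, with near-minimax label complexity, under a Tsybakov condition whose parameters are unknown. Gentile, Wang and Zhang achieved this in $O(\log T)$ stages. We determine the optimal number of stages, including its leading constant, for linear and logistic models of fixed dimension. Suppose that a factor $K=\log^2T$ may be lost in labels and in excess risk, and put $\tau=\log T/\log K$. If only the noise exponent is unknown, then $(2\lambda+o(1))\sqrt\tau$ stages are necessary and sufficient, where $\lambda=0.6627\ldots$ is the Laplace limit. A known upper bound $\bar\alpha$ on the exponent lowers this to $(1+o(1))\log\tau/\log(1+2/\bar\alpha)$. If the range of the noise condition is unknown too, the answer is $(1+o(1))\tau$, so the original bound can be improved by a factor of order $\log\log T$ and no more. All three results follow from one theorem, which reduces the stage complexity of any set of noise parameters to the length of a scalar recursion. It also gives the exact exponent of the label overhead for each constant number of stages.
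\end{abstract}

\section{Introduction}\label{s:intro}
A batch active learner pays for labels, and it also pays each time it stops to look at them. Every stage involves a round trip to the annotators and the fitting of a new model. It is therefore natural to ask how few stages are compatible with a given statistical guarantee.

\citet{gwz}, henceforth GWZ, gave such a guarantee for a noisy linear model in $\rR^d$ and a pool of $T$ unlabeled points. Under a low-noise condition with exponent $\alpha$ and range $\epsilon_0$, their algorithm has excess risk $d/(T\epsilon)$ and queries $d/\epsilon^2$ labels, up to logarithmic factors, where
\[
\epsilon=\min\bigl\{(d/T)^{\frac1{\alpha+2}},\,\epsilon_0\bigr\}.
\]
The algorithm knows neither $\alpha$ nor $\epsilon_0$. It halves a margin threshold at each stage, so it runs for about $\log(1/\epsilon)$ stages, which is of order $\log T$ in the worst case. GWZ compare their risk and label bounds with minimax rates, but give no lower bound on the number of stages.

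In this model the stages are needed only to find out when to stop. A learner who knows $\epsilon$ can choose all its queries at once. A learner who does not must approach $\epsilon$ cautiously, since a large batch is wasteful if the problem turns out to be easy. How fast it can advance depends on how much the unresolved part of the pool reveals about the noise parameters. We compute this speed, and find that it is very sensitive to which parameters are unknown.

\subsection{Content and contributions}\label{ss:contributions}
Let $K$ be the factor by which the learner may exceed $d/\epsilon^2$ labels, and let $\tau=\log T/\log K$. The table summarizes our results for fixed $d$. Each entry is both an upper and a lower bound, to first order.
\begin{center}
\begin{tabular}{lcc}
\toprule
Unknown parameters & Stages at overhead $K$ & Overhead $T^{\psi_L}$ with $L$ stages\\
\midrule
none & $1$ & $\psi_L=0$\\
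$\alpha\le\bar\alpha$ and the multiplicative constant & $\log\tau/\log(1+2/\bar\alpha)$ & $\psi_L=\frac{(1-\rho)\rho^L}{1-\rho^L}$,\ \ $\rho=\frac{\bar\alpha}{\bar\alpha+2}$\\[1mm]
$\alpha$ & $2\lambda\sqrt\tau$ & $\psi_2=\frac14$,\ \ $\psi_L\sim(2\lambda/L)^2$\\[1mm]
$\alpha$ and $\epsilon_0$ & $\tau$ & $\psi_L=1/L$\\
\bottomrule
\end{tabular}
\end{center}
\begin{enumerate}
\item To every set of noise parameters we attach a scalar recursion. We give an algorithm whose number of stages is at most the length of this recursion. We prove that, after a small change of step size, the same length is a lower bound for all randomized algorithms, including those with data-dependent batch sizes (Theorem~\ref{t:general}).
\item We solve the recursion in the cases above (Theorem~\ref{t:main}). At polylogarithmic overhead, an unknown exponent costs $\Theta(\sqrt{\log T/\log\log T})$ stages. This lies strictly between the orders $\log\log T$ and $\log T/\log\log T$ familiar from batched bandits.
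\item In the setting of GWZ we find the optimal number of stages on each noise class separately (Corollary~\ref{c:class}). We also find the optimal label overhead for a constant number of stages (Corollary~\ref{c:fixed}).
\item The results hold with the same constants for logistic models (Section~\ref{s:logistic}), and extend to nonlinear classes (Section~\ref{s:nonlinear}).
\end{enumerate}

\section{Preliminaries and Notation}\label{s:prel}
The pairs $(\x_1,y_1),\ldots,(\x_T,y_T)$ are i.i.d.\ from a distribution $\cD$ on $\cX\times\{-1,+1\}$. The function $f^*(\x)=\rP(y=1\mid\x)$ belongs to a known class $\cF$. We write $g^*=2f^*-1$ and call $|g^*(\x)|$ the \emph{margin} of $\x$. The Bayes classifier is $h^*=\sgn g^*$, with $\sgn0=1$. The excess risk of a classifier $h$ under the 0-1 loss is
\[
\cL(h)-\cL(h^*)=\rE\bigl[\mathbf 1\{h(\x)\ne h^*(\x)\}\,|g^*(\x)|\bigr].
\]
The dimension of $\cF$ is denoted by $d$. We assume $T>d\ge2$ and set $t=\log(T/d)$. Logarithms are natural, and $\bar C$ denotes an absolute constant that may change between occurrences.

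The learner sees the pool $\cP=(\x_1,\ldots,\x_T)$. Pool elements are identified by their indices, and each has a single label. In a \emph{stage}, the learner selects any number of elements, using the pool, earlier labels and private randomness, and then receives their labels. After $L\ge1$ stages and $N$ labels in total it outputs a classifier $\hh$, which may be improper. A stage can be sent to the annotators in pieces of a fixed size $B$, as in GWZ. What we count is the number of times the learner consults the answers.

For $\theta=(\alpha,c,\epsilon_0)\in[0,\infty)\times[1,\infty)\times(0,1/2]$, let $\cN(\theta)$ be the set of distributions with $f^*\in\cF$ that satisfy the condition of \citet{mt99},\footnote{GWZ take $c=1$ and $\epsilon_0\le1$. A condition with $\epsilon_0>1/2$ implies the one with $\epsilon_0=1/2$, and the two versions of (\ref{e:goal}) differ by a factor of at most 4.}
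\begin{equation}\label{e:tsy}
\rP(|g^*(\x)|<\epsilon)\le c\,\epsilon^\alpha\qquad\text{for all }\epsilon\in(0,\epsilon_0].
\end{equation}
The critical margin of this class, and its value on a logarithmic scale, are
\[
\epsilon_\theta=\min\Bigl\{\Bigl(\frac d{cT}\Bigr)^{\frac1{\alpha+2}},\epsilon_0\Bigr\},\qquad
s_\theta=\log\frac1{\epsilon_\theta^2}=\max\Bigl\{\frac{2(t+\log c)}{\alpha+2},\,2\log\frac1{\epsilon_0}\Bigr\}.
\]
Fix $\delta\in(0,1)$ and a nonempty set $\Theta$ of parameters. An algorithm is \emph{$(K,H)$-adaptive over $\Theta$} if, for every $\theta\in\Theta$ and every $\cD\in\cN(\theta)$, with probability at least $1-\delta$,
\begin{equation}\label{e:goal}
N\le K\,\frac d{\epsilon_\theta^2}\qquad\text{and}\qquad\cL(\hh)-\cL(h^*)\le H\,\frac d{T\epsilon_\theta}.
\end{equation}
The \emph{stage complexity} $L^*_\Theta(K,H)$ is the least $L$ such that some $(K,H)$-adaptive algorithm never uses more than $L$ stages. Given constants $\bar\alpha>0$ and $\bar\epsilon\in(0,1/2]$, our three examples are
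\[
\Tb=[0,\bar\alpha]\times[1,\infty)\times\{\bar\epsilon\},\qquad
\Te=[0,\infty)\times\{1\}\times\{\bar\epsilon\},\qquad
\Ta=[0,\infty)\times\{1\}\times(0,1/2].
\]
For $\delta=1/\log T$, Theorem~4.1 of GWZ gives $L^*_\Theta(K,K)=O(\log T)$, with $K=(\log T)^{2+o(1)}$ for $\Te$ and $K=(\log T)^{4+o(1)}$ for $\Ta$.

Finally, put $J=\lceil t\rceil$ and $a=\log(3J/\delta)$. We say that $\cF$ has \emph{designs of cost $\kappa$} if, for every pool and every $\gamma\in(0,1]$, one can choose $\cQ\subseteq\cP$ without seeing any label, and then compute $\hg$ from the labels of $\cQ$, so that
\begin{equation}\label{e:design}
|\cQ|\le\frac{\kappa d}{\gamma^2}\qquad\text{and}\qquad
\rP\Bigl(|\hg(\x)-g^*(\x)|\le\frac\gamma2\ \text{ for all }\x\in\cP\setminus\cQ\ \Big|\ \cP\Bigr)\ge1-e^{-a}.
\end{equation}

\section{Related work}\label{s:related}
Minimax label complexity under (\ref{e:tsy}) is studied by \citet{cn08} and \citet{hy15}. Procedures that adapt to the noise appear in \citet{h11,dgs12,ws16,lck17}. Batching is analyzed by \citet{ck13} for greedy policies and by \citet{acdr20} for streams. These papers do not bound from below the number of stages that noise adaptation requires. For our problem, the best previous upper bound we know is the $O(\log T)$ of GWZ.

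The closest question was asked by \citet{jm25}, for batched nonparametric contextual bandits with an unknown margin exponent. They characterize the optimal inflation of cumulative regret by a convex program, and show that it becomes polylogarithmic at $\Theta(\log\log T)$ batches. Their optimal grid also satisfies a scalar recursion, but it is fixed in advance, and smoothness confines their finite exponents to a bounded interval. Our result for $\Tb$ is an analogue of theirs. In our problem the batch sizes must depend on the data: over $\Te$, a grid fixed in advance needs order $\tau$ stages, against the optimal $\sqrt\tau$ (Remark~\ref{r:grid}).

Lower bounds for batched bandits go back to \citet{prcs16} and \citet{ghrz19}. In pure exploration with an unknown gap $\Delta$, \citet{tzz19} and \citet{td25} prove bounds of order $\log(1/\Delta)/\log\log(1/\Delta)$ through a sequence of increasingly hard instances. We use this idea, and the \emph{order} of our bound for $\Ta$ is the same phenomenon. The additional element here is that the low-margin region has a probability mass as well as a gap. The mass determines how far apart the instances must be placed, and optimizing over it produces the square root.

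Our algorithm takes from GWZ the use of pseudo-labels at geometrically decreasing margins, together with the corresponding decomposition of the risk. Its designs are computed by the exchange method of \citet{f72}; see \citet{mstx19} and \citet{bmv23} for analyses of this kind of local search. That a uniformly accurate regression estimate yields fast classification rates is the plug-in principle of \citet{at07}.

\section{The linear case}\label{s:linear}
In this section $g^*(\x)=\ang{\w^*,\x}$, with $\w^*$ and $\x$ in the unit ball of $\rR^d$.

Suppose the learner has found that a region of mass $e^{-u}$ has margin at most $e^{-s/2}$. Say that $\theta$ \emph{admits} $(s,u)$ if this does not contradict (\ref{e:tsy}), that is, if
\[
e^{-s/2}\ge\epsilon_0\qquad\text{or}\qquad e^{-u}\le c\,e^{-\alpha s/2}.
\]
For $s,u\ge0$ define
\[
G(s,u)=\inf\{s_\theta:\ \theta\in\Theta\text{ admits }(s,u)\},\qquad\inf\emptyset=\infty.
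\]
Thus $d\,e^{G(s,u)}$ is the label benchmark of the easiest class not yet ruled out. If an overhead $e^k$ is allowed, it is safe to spend $e^k$ times this amount. This suggests the recursion
\begin{equation}\label{e:orbit}
s_0=\log4,\qquad s_{\ell+1}=k+G(s_\ell,u).
\end{equation}
The learner may stop once the cost $e^{-u-s/2}$ of misclassifying the region is within a factor $e^r$ of the risk benchmark $e^{-t+G(s,u)/2}$. For $k>0$ and $r\ge0$ we therefore set
\begin{equation}\label{e:Lambda}
\Lambda_\Theta(k,r;u)=\min\{\ell\ge1:\ s_\ell+G(s_\ell,u)\ge2(t-u-r)\},\qquad
\Lambda_\Theta(k,r)=\max_{u\ge0}\Lambda_\Theta(k,r;u).
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
{\bf Input:} Pool $\cP$, confidence $\delta$, parameter set $\Theta$, step $k>0$, slack $r\ge0$\;
{\bf Initialize:} $\cP_0=\cP$ and $j_0=u_0=0$. For $j=1,\ldots,J$, let $\cQ_j\subseteq\cP$ be a design (\ref{e:design}) for $\gamma_j=e^{-j/2}$\;
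\For{$\ell=1,2,\ldots$}{
 $j_\ell=\min\{J,\ \lceil k+G(j_{\ell-1},u_{\ell-1})\rceil\}$\;
 Query, in one batch, all labels in $\bigcup_{j\le j_\ell}\cQ_j$ that are not yet known\;
 \For{$j=j_{\ell-1}+1,\ldots,j_\ell$}{
  Compute $\hg_j$ from the labels of $\cQ_j$\;
  Give the pseudo-label $\sgn\hg_j(\x)$ to each point of $\cC_j=\{\x\in\cP_{j-1}\setminus\cQ_j:|\hg_j(\x)|>\gamma_j/2\}$\;
  $\cP_j=\cP_{j-1}\setminus(\cQ_j\cup\cC_j)$\;
 }
 \lIf{$|\cP_{j_\ell}|\le a$}{leave the loop}
 $u_\ell=\log\bigl(2T/(|\cP_{j_\ell}|-a)\bigr)$\;
 \lIf{$j_\ell+G(j_\ell,u_\ell)\ge2(t-u_\ell-r)$}{leave the loop}
}
{\bf Output:} Any $\hh=\sgn(2f-1)$, $f\in\cF$, that fits all pseudo-labels (any classifier if there is none)\;
\caption{Noise-adaptive batch active learning with the longest safe stages.}\label{a:main}
\end{algorithm}

Algorithm~\ref{a:main} follows this recursion, with the mass estimated from the pool. It differs from the algorithm of GWZ in two ways. First, the designs for all margin levels are computed before any label is seen, so a single stage can cover many levels. The intermediate levels are still processed, because they control the risk on the queried points. Second, the size of the unresolved set $\cP_{j_\ell}$ determines the length of the next stage. Over $\Te$, for example, $2u_\ell/j_\ell$ is an upper confidence bound on $\alpha$, and the next stage spends the budget of that exponent. The algorithm runs in polynomial time given access to $G$, since the last line is a linear program.

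\subsection{Analysis}\label{ss:analysis}
The length of the recursion bounds the stage complexity from both sides. Full proofs for this section are in Appendix~\ref{sa:linear}.

\begin{theorem}\label{t:general}
Let $\Theta$ be any nonempty parameter set, and let $\kappa=\bar C(a+\min\{d,\log T\})$.
\begin{enumerate}
\item[(a)] For all $k>0$ and $r\ge0$, Algorithm~\ref{a:main} never uses more than $\Lambda_\Theta(k,r)$ stages. It is $(K,H)$-adaptive over $\Theta$ with
\[
K=5\kappa e^k,\qquad H=\bar C(e^r+\kappa+\log T).
\]
\item[(b)] For all $K,H\ge1$ and $\eta\in(0,1)$,
\[
L^*_\Theta(K,H)\ \ge\ (1-2\delta-2\eta)\ \Lambda_\Theta\Bigl(\log\frac{6dK}{\eta^2},\ \log H\Bigr).
\]
The same lower bound holds for the worst-case expected number of stages.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
With high probability the true parameter admits every pair $(j_\ell,u_\ell)$, so no stage exceeds the budget. The stopping rule controls the risk. The values $u_\ell$ can only increase, and a larger $u$ makes the steps shorter. Hence the algorithm is at least as fast as (\ref{e:orbit}) with $u$ frozen at the last value at which it did not stop.

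For (b), place mass $e^{-u}$ on one point, whose margin is $e^{-s_\ell/2}$ in the $\ell$-th instance. The risk requirement forces the learner past roughly $e^{s_\ell}$ labels. The label requirement forbids it to go past roughly $e^{s_{\ell+1}}$. So some stage ends between these two counts. This event is decided before the learner can tell the instance from one of margin zero. Under that single distribution, each of the disjoint windows is therefore likely to contain the end of a stage.
\end{proof}

We now solve the recursion. Let
\[
\lambda=\max_{v>0}\frac v{\cosh v}=0.6627\ldots
\]
be the Laplace limit constant.

\begin{theorem}\label{t:main}
Fix $d\ge2$ and let $T\to\infty$, with $\delta=1/\log T$ and $\log^2T\le K\le T^{o(1)}$. Put $\tau=\log T/\log K$. Then $L^*_{\{\theta\}}(K,K)=1$ for every $\theta$ once $T$ is large, and
\[
L^*_{\Tb}(K,K)\sim\frac{\log\tau}{\log(1+2/\bar\alpha)},\qquad
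L^*_{\Te}(K,K)\sim2\lambda\sqrt\tau,\qquad
L^*_{\Ta}(K,K)\sim\tau.
\]
The first relation also holds for the subset of $\Tb$ on which $c=1$.
\end{theorem}
\begin{proof}[Proof sketch]
The recursion ends near $s=t-u$. Over $\Ta$ it moves by $k$ at each step, since a hard margin may lie just below the current resolution. Over $\Tb$ the distance to $t-u$ contracts by the factor $\bar\alpha/(\bar\alpha+2)$. Over $\Te$ we have $G(s,u)=ts/(s+u)$, so
\[
s_{\ell+1}-s_\ell=k+\frac{s_\ell\,(t-u-s_\ell)}{s_\ell+u}.
\]
If $t-u$ is small, the first term soon covers the distance. If it is large, the second term gives geometric progress. The slowest case is $t-u\asymp\sqrt{tk}$, which takes order $\sqrt{t/k}$ steps. The recursion is a M\"obius map, so the number of steps can be computed exactly.
\end{proof}

The stage bound of GWZ depends on the class, and its leading term is of order $s_\theta$. The next result identifies what should replace it.

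\begin{corollary}\label{c:class}
In the setting of Theorem~\ref{t:main}, the following hold uniformly over $\theta\in\Ta$, with $n_\theta=\min\{s_\theta,t\}/\log K$.
\begin{enumerate}
\item[(a)] There is one algorithm, $(K,K)$-adaptive over $\Ta$, that on every $\cD\in\cN(\theta)$ uses at most $(1+o(1))n_\theta+1$ stages with probability at least $1-\delta$.
\item[(b)] Every algorithm that is $(K,K)$-adaptive over $\Ta$ uses at least $(1-o(1))n_\theta-1$ stages in expectation on some $\cD\in\cN(\theta)$.
\end{enumerate}
\end{corollary}
For $K=\log^2T$ and fixed $(\alpha,\epsilon_0)$, the optimal count is thus asymptotic to $\frac{\log T}{(\alpha+2)\log\log T}$.

\subsection{Constant number of stages}\label{ss:fixed}
One can instead fix the number of stages and ask for the smallest label overhead.

\begin{corollary}\label{c:fixed}
Fix $d\ge2$, $L\ge1$ and $\psi>0$, and let $\delta=1/\log T$. For all large $T$, we have $L^*_\Theta(T^\psi,\log^2T)\le L$ if $\psi>\psi_L(\Theta)$, and $L^*_\Theta(T^\psi,\log^2T)>L$ if $\psi<\psi_L(\Theta)$. Here, with $\rho=\bar\alpha/(\bar\alpha+2)$,
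\[
\psi_L(\Tb)=\frac{(1-\rho)\rho^L}{1-\rho^L},\qquad
\psi_L(\Ta)=\frac1L,\qquad
\psi_L(\Te)=\inf\{\psi>0:\ z_L\ge1-\nu\text{ for all }\nu\ge0\},
\]
where $z_1=\psi$ and $z_{\ell+1}=\psi+z_\ell/(z_\ell+\nu)$. In particular $\psi_1(\Te)=1$, $\psi_2(\Te)=1/4$, and $\psi_L(\Te)\sim(2\lambda/L)^2$ as $L\to\infty$.
\end{corollary}

We add three remarks on the scope of these results.
\begin{enumerate}
\item The hardest instances for $\Te$ have an exponent of order $\sqrt\tau$. This is why a constant bound on the exponent changes the order of the answer.
\item The choice $\delta=1/\log T$ is a convenience. For a constant $\delta<1/2$, the upper bounds in Theorem~\ref{t:main} are unchanged and our lower bounds are multiplied by $1-2\delta$.
\item Since $\kappa=O(\log(T/\delta))$ in every dimension, the upper bounds in Theorem~\ref{t:main} hold up to constant factors for all $d$. The lower bounds keep their order as long as $d\le K^{O(1)}$. We do not claim tightness for larger $d$.
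\end{enumerate}

\section{The logistic case}\label{s:logistic}
Now let $f^*(\x)=1/(1+e^{-\ang{\w^*,\x}})$, with $\|\x\|\le1$ and $\|\w^*\|\le R$ for a known $R\ge2$. We run Algorithm~\ref{a:main} with the same kind of designs, and obtain $\hg_j$ by maximum likelihood over the ball of radius $R$.

\begin{theorem}\label{t:logistic}
In the logistic model, Theorem~\ref{t:general} holds with $\kappa=\bar Ce^{2R}(a+d)$. For fixed $R$, Theorem~\ref{t:main} and Corollaries~\ref{c:class} and~\ref{c:fixed} hold as stated.
\end{theorem}
So the link function does not affect the leading constants. We have not optimized the dependence on $R$, and it is worse than in GWZ, where the exponential multiplies only lower-order terms.

\section{The nonlinear case}\label{s:nonlinear}
Let $\cF$ have VC-subgraph dimension $V$, with $1\le V\le T$. GWZ measure the diversity of $\x$ from a finite sequence $S$ by
\[
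D^2(\x,S)=\sup_{f,f'\in\cF}\frac{(f(\x)-f'(\x))^2}{1+\sum_{\z\in S}(f(\z)-f'(\z))^2},
\]
a relative of the eluder dimension of \citet{rvr13}. In this section $d\ge2$ is a known upper bound on $\sum_iD^2(\x_i,(\x_1,\ldots,\x_{i-1}))$ over all sequences of length at most $T$. This sum is the quantity that bounds stage lengths in their nonlinear analysis. Call $\cF$ \emph{nondegenerate} if there are $\z_1,\z_2\in\cX$ such that, for each $\gamma\in[-1/2,1/2]$, some $f\in\cF$ has
\begin{equation}\label{e:nondeg}
2f(\z_1)-1=1/2,\qquad2f(\z_2)-1=\gamma.
\end{equation}

\begin{theorem}\label{t:nonlinear}
Theorem~\ref{t:general}(a) holds for $\cF$ with $\kappa=\bar C(a+V\log T)$. If $\cF$ is nondegenerate, Theorem~\ref{t:general}(b) holds too. Suppose in addition that $d,V\le(\log T)^{O(1)}$, that $\delta=1/\log T$, and that $K=H$ is a sufficiently large fixed power of $\log T$. Then the stage complexities over $\Tb$, $\Te$ and $\Ta$ are of order
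\[
\log\log T,\qquad\sqrt{\frac{\log T}{\log\log T}},\qquad\frac{\log T}{\log\log T},
\]
respectively.
\end{theorem}

\section{Conclusions and open problems}\label{s:conclusions}
In the realizable models of GWZ, the number of stages is governed by what the learner does not know about the noise. If both the exponent and the range are unknown, their logarithmic bound is a factor of order $\log\log T$ from optimal. Knowledge of the range reduces the optimal count to order of its square root. A bound on the exponent reduces it further, to order of its logarithm.

The main question left open concerns large dimension. Our hard instances are two-dimensional, so a learner with a budget proportional to $d$ can overspend on them by a factor $d$. For this reason the lower bound has step size about $\log(dK)$, while the upper bound has step size about $\log K$. Which one is right depends on whether the mass of the low-margin region can always be estimated with polynomially fewer labels than are needed to classify it.

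\appendix

\section{Proofs for Section \ref{s:linear}}\label{sa:linear}

\subsection{The recursion}
\begin{lemma}\label{l:G}
The function $G$ is nondecreasing in $s$ and nonincreasing in $u$, and $G(s,u)\ge\min\{s,t-u\}$. Consequently, for $r\ge0$,
\begin{equation}\label{e:continue}
s+G(s,u)<2(t-u-r)\quad\Longrightarrow\quad s<t-u\ \text{ and }\ G(s,u)\ge s.
\end{equation}
\end{lemma}
\begin{proof}
If $\theta$ admits $(s,u)$, it admits $(s',u')$ whenever $s'\le s$ and $u'\ge u$. This gives monotonicity. Now let $\theta$ admit $(s,u)$. Either $s\le2\log(1/\epsilon_0)\le s_\theta$, or $\log c\ge\alpha s/2-u$. In the second case
\begin{equation}\label{e:convex}
s_\theta\ge\frac2{\alpha+2}\,(t-u)+\frac\alpha{\alpha+2}\,s\ge\min\{s,t-u\}.
\end{equation}
In particular $s\ge t-u$ implies $s+G(s,u)\ge2(t-u)$, and (\ref{e:continue}) follows.
\end{proof}

Every $\theta$ admits $(s,u)$ when $s\le\log4$, and $s_\theta\ge\log4$. Hence $s_1=k+\inf_\Theta s_\theta\ge k+s_0$. By monotonicity of $G$, the sequence (\ref{e:orbit}) is nondecreasing. Define
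\[
M_\Theta(k;u)=\min\{\ell\ge1:s_\ell\ge t-u\},\qquad M_\Theta(k)=\max_{u\ge0}M_\Theta(k;u).
\]
By Lemma~\ref{l:G}, each step taken from below $t-u$ has length at least $k$. So these numbers are at most $1+t/k$.

\begin{lemma}\label{l:M}
$M_\Theta(k)-1-r/k\le\Lambda_\Theta(k,r)\le M_\Theta(k)$.
\end{lemma}
\begin{proof}
The upper bound follows from (\ref{e:continue}). For the lower bound, fix $u$, let $\ell=\Lambda_\Theta(k,r;u)$, and suppose that $s_\ell<t-u$. Then $G(s_\ell,u)\ge s_\ell$, so (\ref{e:Lambda}) gives $G(s_\ell,u)\ge t-u-r$. Thus $s_{\ell+1}\ge t-u-r+k$, and the sequence reaches $t-u$ by step $\ell+\max\{1,\lceil r/k\rceil\}$.
\end{proof}

\subsection{The upper bound}
For $\cQ\subseteq\cP$ write $A_\cQ=I+\sum_{\x\in\cQ}\x\x^\top$.

\begin{lemma}\label{l:lin}
The linear model has designs of cost $\kappa=\bar C(a+\min\{d,\log T\})$, computable in polynomial time.
\end{lemma}
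\begin{proof}
Condition on the pool, fix $\cQ$, and put $A=A_\cQ$. The variables $\xi_i=y_i-g^*(\x_i)$ are independent and centered. Each lies in an interval of length 2, so it is 1-sub-Gaussian. With $Z=\sum_{\x_i\in\cQ}\xi_i\x_i$, the ridge estimator $\hw=A^{-1}\sum_{\x_i\in\cQ}y_i\x_i$ satisfies
\[
\hw-\w^*=A^{-1}Z-A^{-1}\w^*,\qquad|\x^\top A^{-1}\w^*|\le\|\x\|_{A^{-1}}.
\]
For each unit vector $\mathbf v$, the variable $\mathbf v^\top A^{-1/2}Z$ is 1-sub-Gaussian. A union bound over the pool shows that, with probability at least $1-e^{-a}$, every $\x\in\cP$ has $|\x^\top A^{-1}Z|\le\|\x\|_{A^{-1}}\sqrt{2(a+\log2T)}$. Alternatively, a union bound over a $1/2$-net of the sphere with at most $5^d$ elements gives, with the same probability,
\begin{equation}\label{e:Z}
\|Z\|_{A^{-1}}\le2\sqrt{2(a+d\log5)}.
\end{equation}
Use whichever bound is smaller. Then $|\ang{\hw-\w^*,\x}|\le\beta\|\x\|_{A^{-1}}$ on $\cP$, for a number $\beta\ge1$ that does not depend on $\cQ$ and satisfies $\beta^2\le\bar C(a+\min\{d,\log T\})$.

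Let $n=\lceil16\beta^2d/\gamma^2\rceil$. If $n\ge T$, take $\cQ=\cP$. Otherwise take the set of size $n$ given by Lemma~\ref{l:exchange}, outside which $\beta\|\x\|_{A^{-1}}\le\gamma/2$. This proves (\ref{e:design}) with $\kappa=17\beta^2$.
\end{proof}

\begin{lemma}\label{l:stages}
On every run, Algorithm~\ref{a:main} uses at most $\Lambda_\Theta(k,r)$ stages. If stage $\ell$ is not the last, then $\ell k\le j_\ell\le\min\{t,G(j_\ell,u_\ell)\}$.
\end{lemma}
\begin{proof}
Suppose that the algorithm continues after stage $\ell$. For $1\le i\le\ell$ we have $u_i>0$, and (\ref{e:continue}) gives $j_i<t-u_i<J$ and $G(j_i,u_i)\ge j_i$. The cap $J$ is therefore inactive at these stages, and
\[
j_i\ge k+G(j_{i-1},u_{i-1})\ge k+j_{i-1}.
\]
This proves the second claim.

The sets $\cP_j$ decrease, so $u_1\le\cdots\le u_\ell$. Run (\ref{e:orbit}) with $u=u_\ell$. Then $j_1\ge s_1$. If $j_i\ge s_i$ and $i<\ell$, then $j_{i+1}\ge k+G(j_i,u_i)\ge k+G(s_i,u)=s_{i+1}$. Hence, for all $i\le\ell$,
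\[
s_i+G(s_i,u)\le j_\ell+G(j_\ell,u)<2(t-u-r).
\]
Thus $\Lambda_\Theta(k,r;u)\ge\ell+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}(a)]
It remains to verify (\ref{e:goal}). Fix $\theta\in\Theta$ and $\cD\in\cN(\theta)$, and let $p_j=\rP(|g^*(\x)|\le\gamma_j)$. The designs do not depend on labels, so all the $\hg_j$ are defined whether or not the algorithm reaches level $j$. Let $\cE$ be the event that
\begin{itemize}
\item for all $1\le j\le J$, we have $|\hg_j-g^*|\le\gamma_j/2$ on $\cP\setminus\cQ_j$;
\item for all $1\le j\le J$, at most $2Tp_j+a$ pool points have margin at most $\gamma_j$;
\item the conclusion of Lemma~\ref{l:uc} holds.
\end{itemize}
A binomial variable $X$ has $\rE e^X\le e^{2\rE X}$, so each count condition fails with probability at most $e^{-a}$. Therefore $\rP(\cE)\ge1-(2J+1)e^{-a}\ge1-\delta$. Assume $\cE$ from now on.

Every pseudo-label agrees with $h^*$, so $\hh$ fits all of them. Every point of $\cP_j$ has margin at most $\gamma_j$; this also holds for $j=0$, with $\gamma_0=1$. For $j\ge1$ it follows that
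\begin{equation}\label{e:Pj}
|\cP_j|\le2Tp_j+a.
\end{equation}
Hence $e^{-u_\ell}\le p_{j_\ell}$ whenever $\ell\ge1$ and $u_\ell$ is defined. If $\gamma_j<\epsilon_0$, letting $\epsilon\downarrow\gamma_j$ in (\ref{e:tsy}) gives $p_j\le c\gamma_j^\alpha$. So $\theta$ admits $(j_\ell,u_\ell)$, as it trivially does for $\ell=0$, and
\begin{equation}\label{e:safe}
G(j_\ell,u_\ell)\le s_\theta.
\end{equation}

\emph{Labels.} By (\ref{e:safe}), $j_L\le k+s_\theta+1$. Thus
\[
N\le\sum_{j\le j_L}\kappa de^j\le\frac{e^2}{e-1}\,\kappa de^{k+s_\theta}\le5\kappa e^k\frac d{\epsilon_\theta^2}.
\]

\emph{Risk.} Let $R_T=\sum_{\x\in\cP}\mathbf 1\{\hh(\x)\ne h^*(\x)\}|g^*(\x)|$, and take any $1\le j\le j_L$. A point outside $\cP_j$ lies in $\cC_i$ or in $\cQ_i\cap\cP_{i-1}$ for some $i\le j$. It contributes nothing to $R_T$ in the first case, and at most $\gamma_{i-1}$ in the second. Therefore
\begin{equation}\label{e:regret}
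R_T\le\sum_{i\le j}\kappa de^i\gamma_{i-1}+\gamma_j|\cP_j|\le\frac{5\kappa d}{\gamma_j}+\gamma_j|\cP_j|.
\end{equation}

If $j_L>s_\theta$, choose $j=\lfloor s_\theta\rfloor+1$. Then $e^{-1/2}\epsilon_\theta\le\gamma_j<\epsilon_\theta$, and $p_j\le c\epsilon_\theta^\alpha\le d/(T\epsilon_\theta^2)$. By (\ref{e:Pj}) and (\ref{e:regret}), $R_T\le(9\kappa+2)d/\epsilon_\theta+a$.

If $j_L\le s_\theta$, choose $j=j_L$, so that $\gamma_j\ge\epsilon_\theta$. Either $|\cP_j|\le a$, or the second stopping condition holds. In the latter case (\ref{e:safe}) gives
\[
\gamma_j|\cP_j|\le a+2Te^{-u_L-j/2}\le a+2Te^{r-t+G(j,u_L)/2}\le a+2e^r\frac d{\epsilon_\theta}.
\]

In all cases $R_T\le(9\kappa+2e^r)d/\epsilon_\theta+a$. If the classifiers $\sgn(2f-1)$ have VC dimension at most $V$, Lemma~\ref{l:uc} now yields
\begin{equation}\label{e:risk}
\cL(\hh)-\cL(h^*)\le\bar C\Bigl(e^r+\kappa+a+\frac Vd\log T\Bigr)\frac d{T\epsilon_\theta}.
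\end{equation}
In the linear model $V=d$ and $a\le\kappa$, which completes the proof.
\end{proof}

\subsection{The lower bound}
The only property of the model that we use is (\ref{e:nondeg}). In the linear case it holds with $\z_1,\z_2$ the first two coordinate vectors and $\w^*=(1/2,\gamma,0,\ldots,0)$.

For $u\ge0$ and $|\gamma|\le1/2$, let $\cD_{u,\gamma}$ give mass $1-e^{-u}$ to $\z_1$ and mass $e^{-u}$ to $\z_2$, with $g^*(\z_1)=1/2$ and $g^*(\z_2)=\gamma$. For $\epsilon\le1/2$, the left side of (\ref{e:tsy}) equals $e^{-u}\mathbf 1\{|\gamma|<\epsilon\}$. So, for $s\ge\log4$,
\begin{equation}\label{e:member}
\theta\text{ admits }(s,u)\quad\Longrightarrow\quad\cD_{u,\pm e^{-s/2}}\in\cN(\theta).
\end{equation}
Write $N_i$ for the total number of labels received by the end of stage $i$.

\begin{lemma}\label{l:window}
Consider an algorithm that is $(K,H)$-adaptive over $\Theta$. Let $\theta\in\Theta$ admit $(s,u)$, where $s\ge\log4$ and $s+s_\theta<2(t-u-\log H)$. Let $0\le\gamma\le e^{-s/2}$ and $\eta\in(0,1)$. Then, under $\cD_{u,\gamma}$,
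\[
\rP\bigl(\eta^2e^s/3<N_i\le Kde^{s_\theta}\ \text{ for some }i\bigr)\ge1-2\delta-2\eta.
\]
\end{lemma}
\begin{proof}
Put $n=\eta^2e^s/3$ and $\gamma'=e^{-s/2}$. Let $\rP$ and $\rP_\pm$ refer to $\cD_{u,\gamma}$ and $\cD_{u,\pm\gamma'}$. Run the algorithm until it either halts or requests a batch that would bring the total above $n$. Record that request but do not answer it. This truncated run determines the following events:
\begin{itemize}
\item $F_\pm$: the algorithm halts with $N\le n$, and $\hh(\z_2)=\pm1$;
\item $O$: there is an unanswered request, and it would bring the total above $Kde^{s_\theta}$.
\end{itemize}
The event in the lemma holds outside $F_+\cup F_-\cup O$.

By (\ref{e:member}), both $\cD_{u,\pm\gamma'}$ belong to $\cN(\theta)$. Under either of them, a wrong label on $\z_2$ gives excess risk at least
\[
e^{-u-s/2}>He^{-t+s_\theta/2}=H\frac d{T\epsilon_\theta}.
\]
The event $O$ violates the label bound in (\ref{e:goal}). Hence $\rP_+(F_-\cup O)\le\delta$ and $\rP_-(F_+)\le\delta$.

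The pool and the private randomness have the same law under the three measures, and so do the labels at $\z_1$. A new label at $\z_2$ has mean $\gamma$ under $\rP$ and mean $\pm\gamma'$ under $\rP_\pm$. The Kullback--Leibler divergence between these two laws is at most their $\chi^2$ divergence, which is
\[
\frac{(\gamma\mp\gamma')^2}{1-\gamma'^2}\le\frac{16}3e^{-s}.
\]
The truncated run sees at most $n$ labels. By the chain rule, the divergence between its laws under $\rP$ and $\rP_\pm$ is at most $16\eta^2/9$. By Pinsker's inequality, their total variation distance is at most $\eta$. So $\rP(F_-\cup O)\le\delta+\eta$ and $\rP(F_+)\le\delta+\eta$.
\end{proof}

\begin{lemma}\label{l:ladder}
Let $K,H\ge1$, $\eta\in(0,1)$ and $k=\log(6dK/\eta^2)$. Let $u\ge0$ and $0\le\gamma\le\min\{1/2,e^{-(t-u)/2}\}$. Under $\cD_{u,\gamma}$, every algorithm that is $(K,H)$-adaptive over $\Theta$ has
\[
\rE[L]\ge(1-2\delta-2\eta)\,\Lambda_\Theta(k,\log H;u).
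\]
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda_\Theta(k,\log H;u)$. Since $L\ge1$, we may assume $\Lambda\ge2$. For $0\le\ell<\Lambda$ we have
\[
s_\ell+G(s_\ell,u)<2(t-u-\log H),
\]
where the case $\ell=0$ follows from the case $\ell=1$ by monotonicity. By (\ref{e:continue}), $s_\ell<t-u$, so $\gamma\le e^{-s_\ell/2}$.

Choose $\theta_\ell\in\Theta$ admitting $(s_\ell,u)$, with $s_{\theta_\ell}$ so close to the infimum that $s_{\theta_\ell}\le G(s_\ell,u)+\log2$ and $s_\ell+s_{\theta_\ell}<2(t-u-\log H)$. With $n_\ell=\eta^2e^{s_\ell}/3$,
\[
Kde^{s_{\theta_\ell}}\le2Kde^{s_{\ell+1}-k}=n_{\ell+1}.
\]
By Lemma~\ref{l:window}, some $N_i$ lies in $(n_\ell,n_{\ell+1}]$ with probability at least $1-2\delta-2\eta$. These $\Lambda$ intervals are disjoint, so $L$ is at least the number of them that contain some $N_i$. Taking expectations proves the claim.
\end{proof}

Theorem~\ref{t:general}(b) follows by taking $\gamma=0$ and maximizing over $u$.

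\subsection{Solving the recursion}
Write $\bar s=2\log(1/\bar\epsilon)$ and $\rho=\bar\alpha/(\bar\alpha+2)$. Throughout this subsection $k\ge\bar s$ and $(1-\rho)t\ge\bar s$. Both hold for large $T$ in our applications.

\begin{lemma}\label{l:all}
Over $\Ta$, we have $G(s,u)\le s$ for $s\ge\log4$, and $M_{\Ta}(k)=\max\{1,\lceil(t-\log4)/k\rceil\}$. For $u=0$ and $\ell\le M_{\Ta}(k)$, $s_\ell=\log4+\ell k$.
\end{lemma}
\begin{proof}
The parameter with $\epsilon_0=e^{-s/2}$ and $\alpha$ large admits $(s,u)$ and has $s_\theta=s$. Together with Lemma~\ref{l:G}, this shows that $s_\ell=\log4+\ell k$ up to the first $\ell\ge1$ with $s_\ell\ge t-u$. The worst case is $u=0$.
\end{proof}

\begin{lemma}\label{l:bdd}
Over $\Tb$,
\[
M_{\Tb}(k)=\Bigl\lceil\frac{\log(1+(1-\rho)t/k)}{\log(1/\rho)}\Bigr\rceil.
\]
For $u=0$, we have $G(s,0)=(1-\rho)t+\rho s$ when $\bar s<s\le t$, and $t-s_\ell=\rho^\ell t-k\frac{1-\rho^\ell}{1-\rho}$ when $1\le\ell\le M_{\Tb}(k)$. If $\Theta$ is the subset of $\Tb$ with $c=1$, then $M_\Theta(k)\ge(1-o(1))\log(t/k)/\log(1/\rho)$ as $t/k\to\infty$.
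\end{lemma}
\begin{proof}
For both sets $s_1=k+(1-\rho)t>\bar s$. Put $\Delta_\ell=t-u-s_\ell$.

For $\bar s<s\le t-u$, inequality (\ref{e:convex}) and $\alpha\le\bar\alpha$ give $G(s,u)\ge(1-\rho)(t-u)+\rho s$. Hence $\Delta_1\le\rho t-k$, and $\Delta_{\ell+1}\le\rho\Delta_\ell-k$ while $\Delta_\ell>0$. Over $\Tb$ with $u=0$ these are all equalities, as the choice $\alpha=\bar\alpha$, $c=e^{\bar\alpha s/2}$ shows. Solving the linear recursion proves the claims about $\Tb$.

Now let $c=1$. Fix $\rho'\in(0,\rho)$ and take $u=\rho't$. For $s_1\le s\le t-u$, the parameter with $\alpha=\min\{\bar\alpha,2u/s\}$ admits $(s,u)$. It has
\[
s_\theta=\max\Bigl\{(1-\rho)t,\ \frac{ts}{s+u}\Bigr\}=\frac{ts}{s+u},
\]
because $ts/(s+u)\ge s\ge s_1$. Also $t-u-\frac{ts}{s+u}=\frac u{s+u}(t-u-s)$, and $\frac u{s+u}\ge\rho'$. So $\Delta_{\ell+1}\ge\rho'\Delta_\ell-k$ while $\Delta_\ell>0$, starting from $\Delta_1=(\rho-\rho')t-k$. At $\ell=M_\Theta(k;u)$ this gives
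\[
0\ge\Delta_\ell\ge(\rho')^{\ell-1}(\rho-\rho')t-\frac k{1-\rho'}.
\]
Thus $\ell\ge(\log(t/k)-O(1))/\log(1/\rho')$. Finally let $\rho'\uparrow\rho$.
\end{proof}

Over $\Te$ we have $s_1=k+\bar s$. For $s>\bar s$, a parameter admits $(s,u)$ exactly when $\alpha\le2u/s$. Therefore
\begin{equation}\label{e:Gexp}
G(s,u)=\frac{ts}{s+u}\le t-u\qquad\text{for }\bar s<s\le t-u.
\end{equation}
To remove the scale $k$, let $\tau>0$ and $\mu\ge0$ be arbitrary and define
\[
F(x)=1+\frac{\tau x}{x+\mu},\qquad x_1=1,\qquad x_{\ell+1}=F(x_\ell).
\]
Let $m(\tau,\mu)=\min\{\ell\ge1:x_\ell\ge\tau-\mu\}$ and $m(\tau)=\max_{\mu\ge0}m(\tau,\mu)$.

\begin{lemma}\label{l:exp}
We have $m(t/k)-1\le M_{\Te}(k)\le m(t/k)$. Moreover, $m(\tau)\sim2\lambda\sqrt\tau$ as $\tau\to\infty$.
\end{lemma}
\begin{proof}
Take $\tau=t/k$ and $\mu=u/k$. By (\ref{e:Gexp}), the sequence $s_\ell/k$ starts in $[1,2]$ and follows the nondecreasing map $F$ until it reaches $\tau-\mu$. Since $x_1\le s_1/k$, we get $M_{\Te}(k;u)\le m(\tau,\mu)$. If $m(\tau,\mu)\ge2$, then $\tau>1+\mu$, so $x_2\ge2\ge s_1/k$. This gives $M_{\Te}(k;u)\ge m(\tau,\mu)-1$ and proves the first claim.

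\emph{An exact formula.} If $\mu=0$ or $\mu\ge\tau$, then $m(\tau,\mu)\le2$. Otherwise let $b=\tau-\mu>0$, and extend the sequence by $x_0=0$. The fixed points of $F$ solve $x^2-(b+1)x-\mu=0$. Call them $p$ and $-q$, where $p,q>0$, so that $p-q=b+1$ and $pq=\mu$. Write
\[
p=\sqrt\mu\,e^v,\qquad q=\sqrt\mu\,e^{-v},\qquad\text{where}\quad2\sqrt\mu\sinh v=b+1.
\]
The map $F$ sends $[0,p)$ into itself, and $\zeta(x)=(x+q)/(p-x)$ is increasing on this interval. Apply the identity
\[
F(x)-F(x')=\frac{\tau\mu\,(x-x')}{(x+\mu)(x'+\mu)}
\]
with $x'=-q$ and with $x'=p$, noting that $\mu-q=q(p-1)>0$. This gives
\[
\zeta(F(x))=\omega\,\zeta(x),\qquad\omega=\frac{\mu+p}{\mu-q}=\frac{1+1/q}{1-1/p}>1.
\]
Now $\zeta(0)=q/p$ and $\zeta(b)=(p-1)/(q+1)$, so $\omega\,\zeta(b)/\zeta(0)=p^2/q^2=e^{4v}$. Hence $x_\ell\ge b$ if and only if $\omega^{\ell+1}\ge e^{4v}$. That is,
\begin{equation}\label{e:exact}
m(\tau,\mu)=\Bigl\lceil\frac{4v}{\log\omega}\Bigr\rceil-1.
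\end{equation}

\emph{Upper bound.} We have
\[
\log\omega\ge\frac1{q+1}+\frac1p\ge\frac q{q+1}\Bigl(\frac1q+\frac1p\Bigr)=\frac q{q+1}\cdot\frac{2\cosh v}{\sqrt\mu}.
\]
Therefore
\[
m(\tau,\mu)\le\frac{2v}{\cosh v}\bigl(\sqrt\mu+e^v\bigr)\le2\lambda\sqrt\tau+4v.
\]
If $q\ge1$, then $e^v\le\sqrt\mu$, so $4v\le2\log\tau$. If $q<1$, then $p\le\tau+2$ and $\log\omega\ge\max\{\log2,\log(1/q)\}$. Since $4v=2\log p+2\log(1/q)$, formula (\ref{e:exact}) then gives $m(\tau,\mu)\le2\log_2(\tau+2)+2$. Altogether, $m(\tau)\le2\lambda\sqrt\tau+O(\log\tau)$.

\emph{Lower bound.} Let $v^*$ maximize $v/\cosh v$, and let $\mu$ solve $\mu+2\sqrt\mu\sinh v^*=\tau+1$. For large $\tau$ we have $\mu<\tau$ and $v=v^*$. Also $\mu\sim\tau$, so $\log\omega\sim1/q+1/p\sim2\cosh v^*/\sqrt\tau$. By (\ref{e:exact}), $m(\tau,\mu)\sim2\lambda\sqrt\tau$.
\end{proof}

\subsection{The asymptotic statements}
In all three proofs below, set
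\[
\eta=\frac1{\log K},\qquad k_-=\log\frac K{5\kappa},\qquad k_+=\log\frac{6dK}{\eta^2}.
\]
For fixed $d$ and $\delta=1/\log T$ we have $\kappa=O(\log\log T)$. Since $K\ge\log^2T$, it follows that $k_\pm\sim\log K$. Apply Theorem~\ref{t:general}, with $k=k_-$ and $r=0$ in part (a). For $H\ge\log^2T$ and large $T$, it gives
\begin{equation}\label{e:sandwich}
(1-o(1))\,\Lambda_\Theta(k_+,\log H)\le L^*_\Theta(K,H)\le\Lambda_\Theta(k_-,0)\le M_\Theta(k_-).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $\Theta=\{\theta\}$ we have $s_1=k+s_\theta$. The value $G(s_1,u)$ is either $\infty$ or $s_\theta<s_1$. In the first case the stopping inequality in (\ref{e:Lambda}) holds trivially, and in the second it holds by (\ref{e:continue}). So $\Lambda_{\{\theta\}}=1$.

For the other sets, $H=K$ gives $\log H\le k_+$. By Lemma~\ref{l:M}, the left side of (\ref{e:sandwich}) is at least $(1-o(1))(M_\Theta(k_+)-2)$. Since $t/k_\pm\sim\tau\to\infty$, Lemmas~\ref{l:all}, \ref{l:bdd} and~\ref{l:exp} give the claims. The upper bound for $\Tb$ applies also to its subset with $c=1$.
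\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:class}]
Let $s=\min\{s_\theta,t\}$. On the event $\cE$, Lemma~\ref{l:stages} and (\ref{e:safe}) give $(L-1)k_-\le s$. This proves (a).

For (b), take $u=t-s$ and $\gamma=e^{-s/2}$. Either $s\le2\log(1/\epsilon_0)$, or $s=2t/(\alpha+2)$ and then $u=\alpha s/2$. In both cases $\theta$ admits $(s,u)$, so $\cD_{u,\gamma}\in\cN(\theta)$ by (\ref{e:member}). By Lemma~\ref{l:all}, the recursion with step $k_+$ has $G(s_\ell,u)\le s_\ell\le\log4+\ell k_+$. Hence
\[
\Lambda_{\Ta}(k_+,\log K;u)\ge\frac{s-\log(4K)}{k_+}\ge\frac s{k_+}-1,
\]
and Lemma~\ref{l:ladder} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fixed}]
Here $k_\pm/t\to\psi$ and $\log H=o(t)$. The substitution $\tau=1/\psi$, $\mu=\nu/\psi$ turns $x_\ell$ into $z_\ell/\psi$. The numbers $z_\ell$ are nondecreasing in $\ell$ and in $\psi$. So $m$ is nondecreasing, and
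\begin{equation}\label{e:psi}
\psi_L(\Te)=\inf\{\psi>0:m(1/\psi)\le L\}.
\end{equation}
If $\psi>\psi_L(\Theta)$, Lemmas~\ref{l:all}, \ref{l:bdd} and~\ref{l:exp} give $M_\Theta(k_-)\le L$ for large $T$, and (\ref{e:sandwich}) applies.

Now let $\psi<\psi_L(\Theta)$, and run the recursion with step $k_+$. For $\Ta$ and $\Tb$ take $u=0$. For $\Te$ fix $\nu$ with $z_L<1-\nu$ and take $u=\nu t$; then (\ref{e:Gexp}) gives $s_\ell/t\to z_\ell$ for $\ell\le L$, by induction on $\ell$. In all three cases the formulas above show that $t-u-s_L=\Omega(t)$ and $G(s_L,u)\le t-u$. So $s_L+G(s_L,u)<2(t-u-\log H)$ for large $T$, and $\Lambda_\Theta(k_+,\log H)\ge L+1$. By (\ref{e:sandwich}), $L^*_\Theta\ge(1-o(1))(L+1)>L$.

The value $\psi_1(\Te)=1$ is immediate. For $L=2$ the condition is $(\psi+\nu)+\psi/(\psi+\nu)\ge1$ for all $\nu\ge0$. When $\psi\le1$ the left side has minimum $2\sqrt\psi$, so $\psi_2(\Te)=1/4$. The asymptotic formula follows from (\ref{e:psi}) and $m(\tau)\sim2\lambda\sqrt\tau$.
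\end{proof}

\begin{remark}\label{r:grid}
In the setting of Theorem~\ref{t:main}, suppose that a $(K,K)$-adaptive algorithm over $\Te$ fixes $N_1<N_2<\cdots$ in advance, so that the data determine only which points to query and when to stop. For $z\in[\bar s+\log(eK^2),\,t]$, choose $\theta\in\Te$ with $s_\theta=z$. Lemma~\ref{l:window} applies with $u=t-z$ and $s=z-\log(eK^2)$. So the grid meets the interval $(\eta^2e^{z-1}/(3K^2),\,Kde^z]$, whose endpoints have ratio $K^{3+o(1)}$. There are $\Omega(\tau)$ disjoint intervals of this form, and on some distribution the last one is reached with probability $1-o(1)$. Such an algorithm therefore needs $\Omega(\tau)$ stages.
\end{remark}

\section{Proofs for Section \ref{s:logistic}}\label{sa:logistic}
Appendix~\ref{sa:linear} uses the model only through (\ref{e:design}), (\ref{e:nondeg}) and the VC dimension in (\ref{e:risk}). Here $g^*(\x)=\tanh(\ang{\w^*,\x}/2)$, so the classifiers are again halfspaces and $V=d$. Condition (\ref{e:nondeg}) holds on the first two coordinate vectors with $\w^*=(\log3,\,2\operatorname{artanh}\gamma,0,\ldots,0)$, whose norm is at most $\sqrt2\log3<2$.

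To verify (\ref{e:design}), keep the notation of Lemma~\ref{l:lin}. Let $\hw$ minimize $\sum_{\x_i\in\cQ}\log(1+e^{-y_i\ang{\w,\x_i}})$ over $\|\w\|\le R$, and put $\mathbf v=\hw-\w^*$. The gradient of the objective at $\w^*$ is $-Z/2$. Its Hessian is at least $\frac14e^{-R}(A-I)$ throughout the ball. Comparing its values at $\hw$ and $\w^*$ gives $\mathbf v^\top(A-I)\mathbf v\le4e^R\ang{Z,\mathbf v}$. Since $\|\mathbf v\|\le2R$,
\[
\|\mathbf v\|_A^2\le4e^R\|Z\|_{A^{-1}}\|\mathbf v\|_A+4R^2,\qquad\text{so}\qquad\|\mathbf v\|_A\le4e^R\|Z\|_{A^{-1}}+2R.
\]
Let $\hg(\x)=\tanh(\ang{\hw,\x}/2)$. By (\ref{e:Z}), with probability at least $1-e^{-a}$ we have $|\hg(\x)-g^*(\x)|\le\beta\|\x\|_{A^{-1}}$ for all $\x$, where $\beta^2=\bar Ce^{2R}(a+d)$. The last paragraph of the proof of Lemma~\ref{l:lin} now gives designs of cost $17\beta^2$. For fixed $d$ and $R$, and $\delta=1/\log T$, this cost is $O(\log\log T)$. So (\ref{e:sandwich}) and its consequences are unchanged. This proves Theorem~\ref{t:logistic}.

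\section{Proofs for Section \ref{s:nonlinear}}\label{sa:nonlinear}
We verify (\ref{e:design}) for the greedy design and least-squares estimator of GWZ. We use the following covering bound (GWZ, Lemma~D.3). On any $T\ge V$ points, a $[0,1]$-valued class of VC-subgraph dimension $V$ has a sup-norm $\epsilon$-cover of size at most $(eT/(V\epsilon))^V$, for integer $1/\epsilon$. So the functions $2f-1$ have a $1/T$-cover on the pool, consisting of $[-1,1]$-valued functions, of size at most $(2eT^2)^V$. Put $b=a+V\log(2eT^2)$.

Fix $\cQ$, and take norms and inner products in $\rR^\cQ$. Let $\hg=2\widehat f-1$ minimize the squared error on the labels of $\cQ$ over $\widehat f\in\cF$, up to an additive 1. Then $\Delta=\hg-g^*$ satisfies $\|\Delta\|^2\le2\ang{\xi,\Delta}+1$, or equivalently
\[
\|\Delta\|^2\le4\ang{\xi,\Delta}-\|\Delta\|^2+2.
\]
For a fixed vector $\mathbf v$, sub-Gaussianity gives $\rE\exp(\frac12\ang{\xi,\mathbf v}-\frac18\|\mathbf v\|^2)\le1$. So, with probability at least $1-e^{-a}$, we have $4\ang{\xi,\mathbf v}-\|\mathbf v\|^2\le8b$ for all $\mathbf v=g-g^*$ with $g$ in the cover. Replacing $\Delta$ by the nearest such vector changes this expression by at most 12. Hence $\|\Delta\|^2\le8b+14$. With $\beta^2=8b+18$, the definition of $D$ gives
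\[
(\hg(\x)-g^*(\x))^2\le D^2(\x,\cQ)\,(4+\|\Delta\|^2)\le\beta^2D^2(\x,\cQ).
\]
Build $\cQ$ by adding unselected pool points with $D(\x,\cQ)>\gamma/(2\beta)$, one at a time, until none is left. By the definition of $d$, $|\cQ|\le4\beta^2d/\gamma^2$. This proves (\ref{e:design}) with $\kappa=4\beta^2\le\bar C(a+V\log T)$.

The classifiers $\sgn(2f-1)$ have VC dimension at most $V$, so (\ref{e:risk}) gives the required value of $H$. The proof of Theorem~\ref{t:general}(b) used only (\ref{e:nondeg}). Under the additional assumptions of Theorem~\ref{t:nonlinear}, $t\sim\log T$, and $k_-$, $k_+$ and $\log H$ are all of order $\log\log T$. The three orders now follow from Lemmas~\ref{l:M}, \ref{l:all}, \ref{l:bdd} and~\ref{l:exp}.

\section{Ancillary technical results}\label{sa:ancillary}
Both lemmas below are standard, and we include proofs in the form that we need.

\begin{lemma}\label{l:exchange}
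Let $\cP$ lie in the unit ball of $\rR^d$, and let $4d\le n\le T$. One can find in polynomial time a set $\cQ\subseteq\cP$ of size $n$ such that $\|\x\|^2_{A_\cQ^{-1}}\le4d/n$ for all $\x\in\cP\setminus\cQ$.
\end{lemma}
\begin{proof}
Start from any $\cQ$ of size $n$. If some $\x\notin\cQ$ violates the bound, add it. This multiplies $\det A_\cQ$ by more than $1+4d/n$. In the enlarged set the values $\|\z\|^2_{A_\cQ^{-1}}$ sum to at most $d$, so one of them is at most $d/n$. Removing that point multiplies the determinant by at least $1-d/n$. The exchange therefore gains a factor of at least $1+2d/n\ge e^{d/n}$. For sets of size $n$ we have $1\le\det A_\cQ\le(1+n/d)^d$. So the process ends after at most $n\log(1+n/d)$ exchanges.
\end{proof}

The next argument is the symmetrization used in Appendix~D of GWZ.

\begin{lemma}\label{l:uc}
Suppose that the classifiers $h=\sgn(2f-1)$, $f\in\cF$, have VC dimension at most $V$, where $V\ge1$. Put $R_h=\sum_{\x\in\cP}\mathbf 1\{h(\x)\ne h^*(\x)\}|g^*(\x)|$ and $b=V\log(2T+1)+a+\log2$. With probability at least $1-e^{-a}$, all these classifiers satisfy
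\[
T\bigl(\cL(h)-\cL(h^*)\bigr)\le6R_h+4b.
\]
\end{lemma}
\begin{proof}
The left side equals $\rE R_h$. Let $R_h'$ be the same sum over an independent pool. Its terms lie in $[0,1]$, so its variance is at most $\rE R_h$. If $\rE R_h\ge4b\ge8$, Chebyshev's inequality gives $\rP(R_h'\ge\rE R_h/2)\ge1/2$. The failure probability is therefore at most
\[
2\,\rP(\exists h:R'_h\ge3R_h+2b)=2\,\rP(\exists h:R_h'-R_h\ge S_h/2+b),\qquad S_h=R_h+R_h'.
\]
Condition on the two pools, and swap their $i$-th elements independently at random for each $i$. This preserves $S_h$. It turns $R'_h-R_h$ into a Rademacher sum whose squared coefficients add up to at most $S_h$. By Hoeffding's inequality, the event for a given $h$ has probability at most $\exp(-(S_h/2+b)^2/(2S_h))\le e^{-b}$, and it is empty if $S_h=0$. By Sauer's lemma there are at most $(2T+1)^V$ distinct classifiers on the two pools. The total is at most $2(2T+1)^Ve^{-b}=e^{-a}$.
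\end{proof}

\end{document}
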